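# Saddle avoidance by the adaptive global Barzilai–Borwein method for almost every $C^3$ objective and starting point, with Armijo constant below 1/2

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Nosratipour, Solaymani Fard and Hashemi Borzabadi introduced a global Barzilai–Borwein method with an adaptive nonmonotone line search. They proved that its gradients tend to zero when the objective is bounded below and has a Lipschitz gradient, and that convergence is R-linear if the objective is also strongly convex. We prove a second-order theorem for the same algorithm with Armijo constant $\delta<1/2$. We construct a random function $\phi$, of arbitrarily small $C^3$ norm, with the following property. For every $f$ with a locally Lipschitz Hessian and every starting point, almost surely the iterates for $f+\phi$ either tend to infinity or converge R-linearly to a local minimizer of $f+\phi$ with positive definite Hessian. For coercive $f$ only the second case occurs. Consequently, this alternative holds for almost every $C^3$ objective, in the sense of prevalence, from almost every starting point. An example shows that exceptional objectives exist.

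**KEYWORDS** Unconstrained optimization; Barzilai–Borwein method; nonmonotone line search; saddle points; prevalence

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is smooth but need not be convex, and only $f$ and its gradient $g$ can be evaluated.

Gradient methods for (1) take steps $x_{k+1}=x_k-t_kg_k$. Barzilai and Borwein (BB) [1] chose $t_k$ as the reciprocal of

$$\gamma_k=\frac{s_{k-1}^T(g_k-g_{k-1})}{\|s_{k-1}\|^2},\qquad s_{k-1}=x_k-x_{k-1}. \tag{2}$$

Raydan [2] obtained the global BB (GBB) method by combining this choice with the line search of Grippo et al. [3]. A stepsize $t$ is accepted if

$$f(x_k-tg_k)\le\max_{0\le j\le\min(k,M_k)}f_{k-j}-\delta t\|g_k\|^2, \tag{3}$$

where the memory $M_k$ is constant. Nosratipour et al. [4] let $M_k$ respond to the size of the gradient. Their main theorem gives $\|g_k\|\to0$ when $f$ is bounded below and $g$ is Lipschitz continuous. Following Dai [5], they also obtain an R-linear rate for strongly convex $f$.

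These conclusions have since been strengthened. Under the Kurdyka–Łojasiewicz property and further regularity conditions, convergence of the whole sequence and rates are known for line searches of type (3) [6–9]. Yang and Yuan [10] found the sharp local rate of the BB method without line search at a minimizer with positive definite Hessian. For nonconvex $f$, however, all these results leave open whether the method converges to a minimizer or to a saddle point.

Gradient descent with a small constant stepsize avoids strict saddle points from almost every starting point [11]. There are extensions to prescribed stepsize sequences [12], and related results for methods with noise in their iterations [13,14]. The closest work is that of Muşat and Boumal [15]. They prove avoidance for every $C^2$ function and almost every initial stepsize, using an Armijo search modified so that the stepsize of a convergent run is eventually constant. They explain that even standard backtracking lies outside the reach of the stable manifold argument, because its iteration map is discontinuous. The GBB method has the further difficulty that (2) is singular at stationary points.

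In this paper we leave the algorithm of [4] unchanged and assume $\delta<1/2$. We show that, for almost every $C^3$ objective and almost every starting point, the iterates either tend to infinity or converge R-linearly to a local minimizer with positive definite Hessian. "Almost every" objective is meant in the sense of prevalence [16]. For these problems, stationarity improves to the second-order sufficient conditions, and the linear rate needs no convexity, lower bound or global Lipschitz constant. To our knowledge, this is the first such theorem for BB steps with a line search.

Section 2 states the algorithm and shows that some objectives must be excluded. Section 3 proves the main results, Theorem 3.6 and Corollary 3.7. Section 4 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $B(x,r)$ is a closed ball, $f_k=f(x_k)$ and $g_k=g(x_k)$. We write $\|\phi\|_{C^3}=\max_{0\le i\le3}\sup_x\|D^i\phi(x)\|$. A *strict saddle point* is a stationary point at which the Hessian has a negative eigenvalue. A *Morse function* has a nonsingular Hessian at every stationary point.

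## 2. The adaptive GBB method and saddle points

We recall the method of [4], with zero stopping tolerance. For $k\ge1$ the first trial stepsize is

$$\lambda_k=\begin{cases}\bar\lambda,&\gamma_k<0,\\ \min\{\lambda_{\max},\max\{\lambda_{\min},1/\gamma_k\}\},&\gamma_k\ge0,\end{cases} \tag{4}$$

where $1/0=\infty$. The memory $M_k$ is the projection onto $[M_{\min},M_{\max}]$ of

$$\begin{cases}M_{k-1}+1,&\|g_k\|_\infty\ge10^{-1},\\ M_{k-1},&10^{-3}\le\|g_k\|_\infty<10^{-1},\\ M_{k-1}-1,&\|g_k\|_\infty<10^{-3}.\end{cases} \tag{5}$$

**Algorithm 1 (adaptive GBB method).** Choose $x_0$, constants $\delta,\rho\in(0,1)$, $\lambda_0,\bar\lambda>0$, $0<\lambda_{\min}\le\lambda_{\max}$, and integers $0\le M_{\min}\le M_0\le M_{\max}$. For $k=0,1,\dots$:

1. If $g_k=0$, stop.
2. If $k\ge1$, compute $\lambda_k$ and $M_k$ from (2), (4) and (5).
3. Let $i_k$ be the least integer $i\ge0$ for which $t=\rho^i\lambda_k$ satisfies (3).
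4. Set $t_k=\rho^{i_k}\lambda_k$ and $x_{k+1}=x_k-t_kg_k$.

The values in [4] are $\lambda_0=1$ and $\bar\lambda=1/\lambda_{\max}$, and the experiments there use $\delta=10^{-4}$. Constant memory is the case $M_{\min}=M_{\max}$. We call $\{x_k\}$ a *run*, and extend a run that stops by repeating its last point.

The next example uses the type of function considered in [15, Remark 6]. For gradient descent, the failure described there disappears when the stepsize is perturbed. For Algorithm 1 it persists.

**Example.** Fix, for the rest of the paper, a $C^\infty$ function $\zeta:\mathbb R^n\to[0,1]$ that equals $1$ on $B(0,2)$ and vanishes outside $B(0,5/2)$. For a unit vector $e$, let

$$f(x)=\tfrac12\|x\|^2-\zeta(x)(e^Tx)^2.$$

This function is smooth and coercive, and the origin is a strict saddle point. Let $\delta<1/2$ and $\lambda_{\min}\le1\le\lambda_{\max}$, with the other parameters arbitrary.

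On $\frac12\|x\|^2$, the first line search examines $(1-t)x_0$ for a finite list of values $t$ that does not depend on $x_0\ne0$. For large $\|x_0\|$, each of these points is the origin or lies outside $B(0,3)$, so the search is the same for $f$. If $x_1\ne0$, then $\lambda_1=1$ is accepted and $x_2=0$. Thus every starting point outside some ball leads to the saddle point.

A general theorem must therefore exclude some objectives. Our approach rests on the following observation. A run that converges to a nondegenerate saddle point must, at distance $r$, have a component of size $O(r^2)$ along each eigenvector of negative curvature. A perturbation of $C^3$ size $\mu$ on a ball of radius $R$ can move the saddle point by about $\mu R^2$ along such an eigenvector, while pushing the iterates the opposite way. We show that the stepsizes change too little to compensate. A second family of perturbations keeps the tests (3) away from equality and so controls the discontinuities of the line search.

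## 3. Convergence analysis

The dimension and the parameters of Algorithm 1 are fixed. We use two assumptions.

**(A1)** The objective is twice continuously differentiable on $\mathbb R^n$, and its Hessian is locally Lipschitz continuous.

**(A2)** $\delta<1/2$.

Put $N=M_{\max}$ and $\Lambda=\max\{\lambda_0,\bar\lambda,\lambda_{\max}\}$. Every quantity computed by the algorithm is a Borel function of the objective and $x_0$, so the events below are measurable.

The first lemma uses the window argument of [4,5] and is close to the results in [6–8]. We need the estimate from every index $l$, including when the limit is a saddle point.

**Lemma 3.1.** *Let $f$ be a Morse function satisfying* (A1). *Every run either satisfies $\|x_k\|\to\infty$ or converges to a stationary point $p$. In the second case, there are $C>0$ and $q\in(0,1)$ such that*

$$\|x_k-p\|\le Cq^{k-l}\|x_l-p\|\qquad(k\ge l\ge0). \tag{6}$$

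**Proof.** The claim is clear if the run stops, so suppose that it does not. When $x_k$ ranges over a bounded set, all trial points lie in a ball on which $g$ has a Lipschitz constant $L$. Every trial stepsize $t\le2(1-\delta)/L$ then satisfies (3). Hence $t_k$ is bounded away from zero on bounded sets.

Let $W_k=\max_{0\le j\le\min(k,N)}f_{k-j}$. By (3), this sequence is nonincreasing. Choose $\pi(k)\in[k,k+N]$ with $W_{k+N+1}=f_{\pi(k)+1}$. Then

$$\delta t_{\pi(k)}\|g_{\pi(k)}\|^2\le W_k-W_{k+N+1}. \tag{7}$$

Suppose that $\{x_k\}$ has a bounded subsequence. Then $W_k$ has a finite limit. The points $x_{\pi(k)}$ are bounded along that subsequence, because $\|s_i\|\le\Lambda\|g(x_i)\|$ for all $i$. By (7), the run has a stationary accumulation point $p$.

Put $r_k=\|x_k-p\|$. Choose $r,c>0$ such that $\|x-p\|/c\le\|g(x)\|\le c\|x-p\|$ on $B(p,r)$. With $\kappa=1+\Lambda c$, we have $r_{k+1}\le\kappa r_k$ whenever $r_k\le r$.

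If $r_k\le r\kappa^{-N-1}$, the next $N+1$ iterates lie in $B(p,r)$, and (7) gives

$$r_{\pi(k+1)}^2\le C(W_{k+1}-W_{k+N+2}).$$

The right side tends to zero. Starting at a large index with $r_k\le r\kappa^{-N-1}$, we can therefore repeat the argument indefinitely. This gives indices with gaps at most $N+1$ along which $r_k\to0$. Hence $x_k\to p$ and $W_k\to f(p)$.

For large $k$, it follows that $r_{k+N}^2\le\kappa^{2N}r_{\pi(k)}^2\le C(W_k-W_{k+N+1})$. Summation gives, for large $l$,

$$\sum_{k\ge l+2N}r_k^2\le C(N+1)\bigl(W_{l+N}-f(p)\bigr)\le C'r_l^2.$$

Adding the first $2N$ terms yields $S_l:=\sum_{k\ge l}r_k^2\le C''r_l^2$. Thus $S_{l+1}\le(1-1/C'')S_l$, which proves (6) for large $l$. Since every $r_l$ is positive, a larger constant covers the remaining indices. □

We next make convergence to a saddle point quantitative. Let $m\ge2$ be an integer. A run is **$m$-trapped** if it converges to a strict saddle point $p$ and the following conditions hold, with $r_k=\|x_k-p\|$.

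- **(T1)** $\|p\|\le m$ and $\|\nabla^2f(p)^{-1}\|\le m$. On $B(p,1)$, the norm and the Lipschitz constant of $\nabla^2f$ are at most $m$.
- **(T2)** $\sum_{i\ge k}r_i\le mr_k$ for all $k\ge0$, and $t_k\ge1/m$ whenever a step is taken.
- **(T3)** Whenever a step is taken at an index $k\ge m$, we have $M_k=M_{\min}$ and $\gamma_k>0$, and every rejected trial point $z$ satisfies $\|z-p\|\ge r_k/m$.

An $m$-trapped run is also $(m+1)$-trapped. Condition (T1) implies

$$\frac{\|x-p\|}{2m}\le\|g(x)\|\le m\|x-p\|\qquad(\|x-p\|\le m^{-2}). \tag{8}$$

**Lemma 3.2.** *Suppose that* (A1) *and* (A2) *hold and $f$ is a Morse function. Every run that converges to a strict saddle point is $m$-trapped for some $m$.*

**Proof.** Conditions (T1) and (T2) hold for large $m$ by (A1), Lemma 3.1 and the stepsize bound in its proof. If the run stops, (T3) is vacuous for large $m$. Suppose that it does not stop. Since $g_k\to0$, rule (5) gives $M_k=M_{\min}$ eventually.

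Let $A=\nabla^2f(p)$, and let $P$ be the orthogonal projector onto the sum of its negative eigenspaces. From $g_k=A(x_k-p)+O(r_k^2)$ we get

$$\|P(x_k-p)\|\le\|P(x_{k+1}-p)\|+Cr_k^2.$$

Summing over the tail, as in the Lyapunov–Perron method, gives $P(x_k-p)=O(r_k^2)$. Hence $\|Pg_k\|=o(\|g_k\|)$. Since $A$ is nonsingular,

$$\gamma_{k+1}=\frac{g_k^TAg_k}{\|g_k\|^2}+o(1)$$

is positive for large $k$.

Finally, let $z=x_k-tg_k$ satisfy $\|z-p\|<r_k/m$. For large $k$ we have $\|x_k-z\|\le2r_k$, $\|g(z)\|\le Cr_k/m$ and $\|g_k\|\ge r_k/C$, with $C$ independent of $k$ and $m$. The trapezoidal rule gives

$$f_k-f(z)=\tfrac12(g_k+g(z))^T(x_k-z)+O(\|x_k-z\|^3)\ge\Bigl(\frac12-\frac{C'}m-C'r_k\Bigr)t\|g_k\|^2.$$

By (A2), such a point satisfies (3) when $m$ is large and $k\ge m$. This proves (T3). □

The next lemma supplies perturbations that change a difference of function values while preserving the gradients along a finite piece of a run.

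**Lemma 3.3.** *For every integer $J\ge1$ there are $\beta,\omega>0$ and $C^\infty$ functions $\psi_1,\dots,\psi_D$, vanishing outside $B(0,5/2)$ and satisfying $\sum_i\|\psi_i\|_{C^3}\le1$, with the following property. Let $\|z\|\le2$ and $\|x-z\|\ge1/J$, and let $X$ be a set of at most $J$ points. Then some $\psi_i$ equals $\beta$ on $B(z,\omega)$, vanishes on $B(x,\omega)$, and has zero gradient on $B(u,\omega)$ for all $u\in X$.*

**Proof.** Choose finitely many centres in $B(0,2)$ such that each point of this ball is within $1/(4J)$ of a centre. Divide $[1/(4J),1/(2J)]$ into $J+1$ intervals of equal length $3\omega$. For each centre $c$ and each interval, take a smooth function of $\|\cdot-c\|$ that equals $1$ to the left of the middle third of the interval and $0$ to its right. Multiply all these functions by a sufficiently small $\beta>0$.

Given $z$, $x$ and $X$, take a centre $c$ within $1/(4J)$ of $z$. Then $\|x-c\|\ge3/(4J)$. One of the intervals has none of the numbers $\|u-c\|$, $u\in X$, in its interior. The corresponding function has the required properties. □

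For $\theta=(b_0,b,c_1,\dots,c_D)\in\mathbb R^{1+n+D}$, define

$$\Psi_\theta(x)=\zeta(x)(b_0+b^Tx)+\sum_{i=1}^Dc_i\psi_i(x). \tag{9}$$

Give $\Omega=[-1,1]^{1+n+D}$ the uniform probability measure. For $\theta\in\Omega$, the norm $\|\Psi_\theta\|_{C^3}$ is bounded by a constant that depends on $n$ but not on $J$. The following estimate is the main step of the analysis.

**Lemma 3.4.** *Let $m\ge2$, $\mu\in(0,1]$ and $\eta>0$. There are $J$ and $R_0>0$ such that the following holds for all $R\in(0,R_0]$, all $h$ satisfying* (A1), *and all $x_0,a\in\mathbb R^n$. Let $\Theta$ be the set of $\theta\in\Omega$ for which the run from $x_0$ on*

$$F_\theta(x)=h(x)+\mu R^3\Psi_\theta\bigl((x-a)/R\bigr)$$

*is $m$-trapped with limit in $B(a,R)$. Then $\Pr(\Theta)\le\eta$.*

**Proof.** Let $\sigma\in(0,1)$, to be chosen at the end. Constants $C$, and those in $O(\cdot)$, depend only on $n$, $m$ and the parameters of the algorithm. Constants $C_\sigma$, and those in $O_\sigma(\cdot)$, may also depend on $\sigma$. We choose $J$ in terms of $\sigma$ in Step 3, and take $R$ sufficiently small in terms of these constants. Assume that $\Theta$ is nonempty.

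Express all runs in the coordinate $(x-a)/R$, which we again call $x$. The objective becomes

$$G_\theta(x)=R^{-2}F_\theta(a+Rx)=R^{-2}h(a+Rx)+\mu R\Psi_\theta(x).$$

This change preserves $\gamma_k$, the stepsizes and the tests (3), in which we retain the original memories $M_k$. Conditions (T2) and (T3) keep their form.

For $\theta\in\Theta$, the limit $p_\theta$ now lies in $B(0,1)$. On $B(p_\theta,1/R)$, the Hessian of $G_\theta$ has norm at most $m$ and Lipschitz constant at most $mR$. Inequality (8) holds on $B(p_\theta,m^{-2}/R)$. We write $r_k=\|x_k-p_\theta\|$. Primes refer to a second parameter $\theta'\in\Theta$, and $\Delta=G_{\theta'}-G_\theta$.

*Step 1: reduction to runs with a common past.* The *label* of iteration $k$ records $i_k$ and whether $\gamma_k<0$, or else that the run has stopped. Here we set $\gamma_0=0$. Since $1/m\le\rho^{i_k}\Lambda$, there are at most $C$ possible labels.

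Let $k_0$ be the first index with $\|x_k\|\le4m+1$. We claim that two runs whose first $m$ labels agree have the same $k_0$ and the same $x_0,\dots,x_{k_0}$.

Suppose that their iterates agree through index $k$ and all have norm greater than $4m+1$. Their function values, gradients and trial stepsizes then agree as well. If $k<m$, the common label gives $x_{k+1}=x'_{k+1}$. If $k\ge m$ and, say, $i_k<i'_k$, then the second run rejects $x_{k+1}$. By (T3), $\|x_{k+1}-p_{\theta'}\|>4$, so $\Delta(x_{k+1})=0$. The two runs therefore apply the same test to this point, a contradiction. The claim follows by induction.

By (T2), the tail sums of $\{r_k\}$ contract by the factor $1-1/m$. Thus

$$r_k\le C(1-1/m)^{k-k_0}\qquad(k\ge k_0). \tag{10}$$

Put $z_{k,i}=x_k-\rho^i\lambda_kg_k$ for every $i\ge0$. By (8) and (10), there are constants $C_0\ge1$ and $K_0\ge m+N$, independent of $\sigma$, such that

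- $x_k,z_{k,i}\in B(0,C_0)$ for $k\ge k_0$;
- $z_{k,i}\in B(0,2)$ for $k\ge k_0+K_0$.

Divide $\Theta$ into *classes* according to the labels at indices $k<m$ and $k_0\le k<k_0+K_0$. There are at most $C$ classes. By (T3), two runs in one class use the same branch of (4) whenever both take a step at an index $k\ge k_0$. At such indices,

$$|\lambda'_k-\lambda_k|\le\lambda_{\max}^2|\gamma'_k-\gamma_k|. \tag{11}$$

Let $k_1$ be the first index with $r_k\le\sigma$. By (8), (10) and (T2), there is an integer $K\le C_\sigma$, common to all runs, such that

$$k_0\le k_1\le k_0+K,\qquad \|g_k\|\ge\frac{\sigma}{2m},\qquad\|s_k\|\ge\frac{\sigma}{2m^2}\quad(k_0\le k<k_1). \tag{12}$$

*Step 2: comparison of runs with equal labels.* Let $\theta,\theta'$ lie in one class, and let $k_0\le l\le\min(k_1,k'_1)$. If their labels agree for $k_0\le k<l$, then

$$\|x'_k-x_k\|+\|g'_k-g_k\|+|\gamma'_k-\gamma_k|\le C_\sigma R\qquad(k_0\le k\le l). \tag{13}$$

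At $k_0$, the iterates agree and the gradients differ by $O(R)$. If $k_0\ge1$, then, with $s=s_{k_0-1}$,

$$\gamma'_{k_0}-\gamma_{k_0}=\frac{s^T\nabla\Delta(x_{k_0})}{\|s\|^2}. \tag{14}$$

This vanishes unless $\|x_{k_0}\|<3$, in which case $\|s\|\ge2$. So (13) holds at $k_0$.

If it holds through $k<l$, then (11) and the common label give $x'_{k+1}-x_{k+1}=O_\sigma(R)$. The same bound follows for the gradients. It also follows for $\gamma_{k+1}$, because (12) bounds the denominator in (2) from below. This proves (13).

*Step 3: near ties are unlikely.* For $k_0+K_0\le k<k_1$ and $0\le j\le N$, set

$$T_{k,i,j}=G_\theta(z_{k,i})-G_\theta(x_{k-j})+\delta\rho^i\lambda_k\|g_k\|^2.$$

The point $z_{k,i}$ passes (3) exactly when $T_{k,i,j}\le0$ for some $j\le M_{\min}$. Say that $\theta$ has a *near tie* if $|T_{k,i,j}|\le R^{3/2}$ for some $k,j$ in the stated ranges and some $i\le i_k$.

For $i\le i_k$, the last term of $T_{k,i,j}$ is at least $\delta\sigma^2/(4m^3)$. Moreover, $G_\theta$ is $C$-Lipschitz on $B(0,C_0)$. For small $R$, a near tie therefore implies $\|z_{k,i}-x_{k-j}\|\ge\sigma^2/C$. Fix $J\ge K$ so large that this lower bound is at least $1/J$.

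Cover the parameters with near ties by at most $C_\sigma$ sets. In each set we fix the class, the integers $k-k_0,i,j$ of a near tie, and the labels from $k_0$ through $k$. Within one such set, (11) and (13) show that each of $x_{k_0},\dots,x_k,z_{k,i}$ varies by at most $C_\sigma R\le\omega$.

Apply Lemma 3.3 to one member of the set, with $z=z_{k,i}$, $x=x_{k-j}$ and $X=\{x_{k_0},\dots,x_k\}$. We obtain a function $\psi_d$ such that, for every member,

$$\psi_d(z_{k,i})=\beta,\qquad\psi_d(x_{k-j})=0,\qquad\nabla\psi_d(x_l)=0\quad(0\le l\le k).$$

Suppose that two members differ only in the coordinate $c_d$. By induction, their iterates, gradients and trial stepsizes agree exactly through index $k$. Hence

$$T'_{k,i,j}-T_{k,i,j}=\mu R\beta(c'_d-c_d),$$

and so $|c'_d-c_d|\le2R^{1/2}/(\mu\beta)$. Fubini's theorem and summation over the sets give

$$\Pr\{\theta\in\Theta:\theta\text{ has a near tie}\}\le C_\sigma R^{1/2}/\mu. \tag{15}$$

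*Step 4: trapped runs lie in a thin slab.* Fix $\bar\theta\in\Theta$, and put $\bar p=p_{\bar\theta}$ and $A=\nabla^2G_{\bar\theta}(\bar p)$. Choose a unit vector $e$ with $Ae=-\nu e$ and $\nu>0$. By (T1), $1/m\le\nu\le m$.

For $\theta\in\Theta$ we have $\nabla G_{\bar\theta}(p_\theta)=O(R)$, so (8) gives $p_\theta-\bar p=O(R)$. Also,

$$\|\nabla^2G_\theta(x)-A\|\le CR(1+\|x-p_\theta\|)\qquad(\|x-p_\theta\|\le1/R). \tag{16}$$

Let $v_k=e^T(x_k-p_\theta)$. We claim that

$$|v_k|\le CR(r_k+r_k^2)\qquad(k\ge0). \tag{17}$$

If $mr_k>1/R$, this follows from $|v_k|\le r_k$. Otherwise (16) applies at all iterates from index $k$ on, and each step $i\ge k$ satisfies

$$v_{i+1}=(1+\nu t_i)v_i+O\bigl(R(r_i+r_i^2)\bigr).$$

Thus $|v_i|\le|v_{i+1}|+CR(r_i+r_i^2)$. Summing and using (T2) and $v_i\to0$ proves (17).

For $k\ge k_0$, (16) and (17) give $e^Tg_k=O(R)$. Hence, for a suitable constant $C_1$, all the points $p_\theta$, $x_k$ and $z_{k,i}$ with $k\ge k_0$ lie in the convex set

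$$\Sigma=\{x\in B(0,C_0):|e^T(x-\bar p)|\le C_1R\}.$$

By (16), $e^T\nabla G_\theta=O(R)$ throughout $\Sigma$.

*Step 5: displacement of the saddle point.* Let $\xi=(-e^T\bar p,e,0,\dots,0)$, so that $\Psi_\xi(x)=\zeta(x)e^T(x-\bar p)$. Suppose that $\theta$ and $\theta'=\theta+\tau\xi$, with $\tau>0$, lie in one class and have no near ties. Since both belong to $\Omega$, we have $\tau\le C$. We shall prove that

$$\mu\tau\le C\sigma+C_\sigma R. \tag{18}$$

On $\Sigma$ we have $\Delta=O(R^2)$ and $\nabla\Delta=\mu R\tau\zeta e+O(R^2)$. Therefore, for $x,x'\in\Sigma$,

$$\nabla G_{\theta'}(x')-\nabla G_\theta(x)=A(x'-x)+\mu R\tau\zeta(x)e+O(R\|x'-x\|+R^2). \tag{19}$$

Let $Q=I-ee^T$, which commutes with $A$. The $e$-components of $x'-x$ and of the gradients on $\Sigma$ are $O(R)$. From (19) and the mean value theorem,

$$\|Q(\nabla G_{\theta'}(x')-\nabla G_\theta(x))\|+|G_{\theta'}(x')-G_\theta(x)|\le C\bigl(\|Q(x'-x)\|+R^2\bigr). \tag{20}$$

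Put $l=\min(k_1,k'_1)$. We show by induction that the labels agree for $k_0\le k<l$ and that

$$\|Q(x'_k-x_k)\|+|\gamma'_k-\gamma_k|\le C_\sigma R^2\qquad(k_0\le k\le l). \tag{21}$$

At $k_0$, only (14) needs to be estimated, and only when $k_0\ge1$ and $\|x_{k_0}\|<3$. In that case $\|s\|\ge2$, $r_{k_0}\le4$ and $r_{k_0-1}\le3\|s\|$. By (17), $|e^Ts|\le CR\|s\|^2$. The formula for $\nabla\Delta$ then shows that (14) is $O(R^2)$.

Suppose that (21) holds through an index $k<l$. By (11) and (20), each of

$$\lambda'_k-\lambda_k,\qquad Q(g'_k-g_k),\qquad Q(z'_{k,i}-z_{k,i}),\qquad\|g'_k\|^2-\|g_k\|^2$$

is $O_\sigma(R^2)$. For the last expression we also use that $e^Tg_k$ and $e^Tg'_k$ are $O(R)$.

If $k<k_0+K_0$, the labels agree by the definition of a class. Otherwise (20) gives

$$|T'_{k,i,j}-T_{k,i,j}|\le C_\sigma R^2<R^{3/2}.$$

As there is no near tie, the signs agree for all $i\le i_k$ and $j\le N$, and hence $i'_k=i_k$. In both cases $Q(x'_{k+1}-x_{k+1})=O_\sigma(R^2)$.

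By (20), the $Q$-components of $s_k$ and of $g_{k+1}-g_k$ differ between the runs by $O_\sigma(R^2)$. Their $e$-components are $O(R)$, so they contribute only $O(R^2)$ to the numerator and denominator of (2). With (12), this gives $\gamma'_{k+1}-\gamma_{k+1}=O_\sigma(R^2)$ and completes the induction.

In particular, $x'_k-x_k=O(R)$ for $k_0\le k\le l$ when $R$ is small. Put $d_k=e^T(x'_k-x_k)$. By (19), for $k_0\le k<l$,

$$\begin{aligned}d_{k+1}&=d_k-t'_ke^T(g'_k-g_k)-(t'_k-t_k)e^Tg_k\\&=(1+\nu t'_k)d_k-t'_k\mu R\tau\zeta(x_k)+O_\sigma(R^2).\end{aligned}$$

Since $d_{k_0}=0$, $\zeta\ge0$ and $l-k_0\le K$, we obtain the one-sided bound $d_l\le C_\sigma R^2$.

On the other hand, applying (19) at the two stationary points, where $\zeta=1$, gives

$$e^T(p_{\theta'}-p_\theta)=\mu R\tau/\nu+O(R^2).$$

Consequently,

$$v_l-v'_l=e^T(p_{\theta'}-p_\theta)-d_l\ge\mu R\tau/m-C_\sigma R^2.$$

One of $r_l,r'_l$ is at most $\sigma$, and they differ by $O(R)$. Both are therefore at most $2\sigma$, and (17) gives $|v_l|+|v'_l|\le CR\sigma$. This proves (18).

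*Step 6: conclusion.* The vector $\xi$ involves only the first $n+1$ coordinates, and $\|\xi\|\le\sqrt2$. Fix the other coordinates and apply Fubini's theorem along lines parallel to $\xi$. By (18), the members of one class without near ties have probability at most $(C\sigma+C_\sigma R)/\mu$.

The number of classes is bounded independently of $\sigma$. Adding (15), we obtain

$$\Pr(\Theta)\le\bigl(C\sigma+C_\sigma R^{1/2}\bigr)/\mu.$$

Choose first $\sigma$, which determines $J$, and then $R_0$, so that the right side is at most $\eta$. □

The locations of the saddle points are unknown, so we place independent copies of (9) on a lattice.

**Lemma 3.5.** *For every $m\ge2$ and $\varepsilon>0$ there is a random $C^\infty$ function $\phi_m$ with $\|\phi_m\|_{C^3}\le\varepsilon$ such that, for every $h$ satisfying* (A1) *and every $x_0$:*

1. *$h+\phi_m$ is almost surely a Morse function;*
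2. *the run from $x_0$ on $h+\phi_m$ is $m$-trapped with probability at most $1/m$.*

**Proof.** For $R\le1$, let $\mathcal L=(R/\sqrt n)\mathbb Z^n$. Every point of $\mathbb R^n$ is within $R/2$ of $\mathcal L$. With independent uniform parameters $\theta_a\in\Omega$, set

$$\phi_m(x)=\mu R^3\sum_{a\in\mathcal L}\Psi_{\theta_a}\bigl((x-a)/R\bigr).$$

The number of supports containing a given point is bounded in terms of $n$. Thus $\|\phi_m\|_{C^3}\le C_n\mu$ and $\|\nabla\phi_m\|\le C_n\mu R^2$, with $C_n$ independent of $J$ and $R$. Take $\mu=\min\{1,\varepsilon/C_n\}$.

Cover $B(0,m)$ by finitely many sets $U_1,\dots,U_I$ of diameter at most $m^{-2}$. Take $J$ and $R_0$ from Lemma 3.4 with $\eta=1/(mI)$, and fix a positive $R\le\min\{1,R_0,1/(8mC_n)\}$.

For the first claim, fix $a\in\mathcal L$ and condition on all coefficients except the vector $b$ in $\theta_a$. On $B(a,2R)$, the objective is a fixed $C^2$ function plus $\mu R^2b^T(x-a)$. By Sard's theorem [17], the critical values of a $C^1$ map from $\mathbb R^n$ to $\mathbb R^n$ form a null set. So for almost every $b$, every stationary point in $B(a,R)$ has a nonsingular Hessian. Countably many such balls cover $\mathbb R^n$.

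For the second claim, consider two realizations $F,F'$ of $h+\phi_m$ whose runs are $m$-trapped, with limits $p,p'$ in the same set $U_i$. By (8),

$$\frac{\|p-p'\|}{2m}\le\|\nabla F(p')\|=\|\nabla(F-F')(p')\|\le2C_nR^2.$$

Hence $\|p-p'\|\le R/2$. All possible limits of $m$-trapped runs in $U_i$ therefore lie in $B(a_i,R)$ for one nonrandom point $a_i\in\mathcal L$.

Condition on all $\theta_a$ with $a\ne a_i$. By Lemma 3.4, the probability of an $m$-trapped run with limit in $U_i$ is at most $\eta$. Summing over $i$ proves the claim. □

We can now prove the main result.

**Theorem 3.6.** *Suppose that* (A2) *holds, and let $\varepsilon>0$. There is a random function $\phi\in C^3(\mathbb R^n)$ with $\|\phi\|_{C^3}\le\varepsilon$, whose law depends only on $n$, $\varepsilon$ and the parameters of Algorithm 1, with the following property. For every $f$ satisfying* (A1) *and every $x_0$, almost surely the run on $F=f+\phi$ satisfies one of the following:*

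*(i) $\|x_k\|\to\infty$;*

*(ii) there are $x_*\in\mathbb R^n$, $C>0$ and $q\in(0,1)$ such that*

$$\nabla F(x_*)=0,\qquad\nabla^2F(x_*)\succ0,\qquad\|x_k-x_*\|\le Cq^k\quad(k\ge0).$$

*If $\{x:f(x)\le f(x_0)+2\varepsilon\}$ is bounded, in particular if $f$ is coercive, then (ii) holds almost surely.*

**Proof.** Take independent functions $\phi_m$ from Lemma 3.5 with $\|\phi_m\|_{C^3}\le2^{-m}\varepsilon$, and put $\phi=\sum_{m\ge2}\phi_m$. The series converges in the $C^3$ norm.

Let $E_m$ be the event that the run on $F$ is $m$-trapped. Condition on all terms except $\phi_m$. The function $h=f+\sum_{i\ne m}\phi_i$ satisfies (A1). Lemma 3.5 therefore shows that $F$ is almost surely a Morse function and that $\Pr(E_m)\le1/m$. Since the events $E_m$ increase with $m$,

$$\Pr\Bigl(\bigcup_{m\ge2}E_m\Bigr)=\lim_{m\to\infty}\Pr(E_m)=0.$$

Consider a realization outside this union for which $F$ is a Morse function. If (i) fails, Lemma 3.1 gives R-linear convergence to a stationary point $x_*$. By Lemma 3.2, $\nabla^2F(x_*)$ has no negative eigenvalue. It is nonsingular, so it is positive definite.

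Finally, (3) gives $F(x_k)\le F(x_0)$, and hence $f(x_k)\le f(x_0)+2\varepsilon$. Boundedness of this level set excludes (i). □

The function $\phi$ is drawn once, independently of the problem, and the algorithm then uses exact values and gradients of $F$. Its role is to give a meaning to "almost every objective".

Equip $C^3(\mathbb R^n)$ with uniform convergence of derivatives of orders zero to three on compact sets. Following Hunt et al. [16], a Borel subset $\mathcal G$ is *prevalent* if there is a random element $\phi$, with compactly supported law, such that $\Pr(f+\phi\in\mathcal G)=1$ for every $f\in C^3(\mathbb R^n)$. In a finite-dimensional space, the same definition gives exactly the Borel sets of full Lebesgue measure.

**Corollary 3.7.** *Suppose that* (A2) *holds. There is a prevalent set $\mathcal G\subset C^3(\mathbb R^n)$ such that, for every $F\in\mathcal G$ and Lebesgue almost every $x_0$, the run of Algorithm 1 on $F$ satisfies (i) or (ii). If $F\in\mathcal G$ is coercive, then (ii) holds for almost every $x_0$.*

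**Proof.** The pairs $(F,x_0)$ satisfying (i) or (ii) form a Borel set. Hence the set $\mathcal G$ of functions for which almost every $x_0$ has this property is Borel.

The function $\phi$ of Theorem 3.6 depends continuously on its coefficients, which range over the compact product $[-1,1]^{\mathbb N}$. Its law therefore has compact support.

Every $f\in C^3(\mathbb R^n)$ satisfies (A1). Theorem 3.6 and Tonelli's theorem, applied to $(\phi,x_0)$, give $\Pr(f+\phi\in\mathcal G)=1$. For coercive $F$, the inequality $F(x_k)\le F(x_0)$ excludes (i). □

## 4. Conclusions

For $\delta<1/2$, we have proved a second-order convergence theorem for the adaptive GBB method of [4]. For almost every $C^3$ objective and almost every starting point, a run that does not tend to infinity converges R-linearly to a local minimizer with positive definite Hessian. The algorithm keeps its BB stepsizes, nonmonotone line search and adaptive memory.

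The example in Section 2 shows that "almost every objective" cannot be replaced by "every objective". The theorem does not decide whether a particular function is exceptional, and it gives no bound on the time spent near saddle points. The case $\delta\ge1/2$ and prevalence within $C^r$ for $r\ge4$ are not covered by our proof.
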